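\documentclass[]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{sectsty}
\usepackage[margin=3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\sectionfont{\scshape\centering\fontsize{11}{14}\selectfont}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}

\title{\large \bf INTERTWININGS FOR $\beta$-LAGUERRE AND $\beta$-JACOBI PROCESSES VIA DIRICHLET WEIGHTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Assiotis proved that, for $\beta\ge1$, the Dixon-Anderson kernel intertwines the $n$-particle $\beta$-Laguerre and $\beta$-Jacobi semigroups, with parameters $d\ge2$ and $a,b\ge1$, with the $(n+1)$-particle ones, with parameters $d-2$ and $a-1,b-1$. We give an elementary proof that covers both cases at once and uses no Jack polynomials. The kernel is the law of the roots of a polynomial with Dirichlet weights. This reduces the relation between the generators to two identities, of degrees one and two in the weights, which we check on the vertices and on the edges of the simplex.
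\end{abstract}

\section{Introduction}

This note gives a new proof of the intertwining relations of Assiotis \cite{Assiotis} for $\beta$-Laguerre and $\beta$-Jacobi processes. The original proof rests on the theory of Jack polynomials, as does the work of Ramanan and Shkolnikov \cite{RS} on $\beta$-Dyson Brownian motion, on which it is modelled. We replace that theory by the chain rule and one integration by parts.

The two processes were introduced by Demni \cite{DemniL,DemniJ}. They are both of the form
\begin{align}\label{sde}
dX_i=2\sqrt{\sigma(X_i)}\,dB_i+\beta\bigg(\tau(X_i)+\sum_{j\ne i}\frac{2\sigma(X_i)}{X_i-X_j}\bigg)dt,\qquad i=1,\dots,n,
\end{align}
with independent standard Brownian motions $B_i$ and with coordinates in an interval $I$, where
\begin{align*}
&\text{$\beta$-Laguerre:} & I&=[0,\infty), & \sigma(u)&=u, & \tau(u)&=d/2,\\
&\text{$\beta$-Jacobi:} & I&=[0,1], & \sigma(u)&=u(1-u), & \tau(u)&=a-(a+b)u.
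\end{align*}
The state space is $W^n(I)=\{x\in I^n:x_1\le\dots\le x_n\}$. We work in the setting of \cite{Assiotis}: if $\beta\ge1$ and $d,a,b\ge0$, then from every starting point in $W^n(I)$ there is a unique strong solution, it does not explode, and its coordinates are distinct at all positive times \cite[Corollaries 6.5 and 6.7]{GM}.

Put $\theta=\beta/2$, and let $P^{(n)}_{d,\theta}(t)$ and $Q^{(n)}_{a,b,\theta}(t)$ be the Laguerre and Jacobi semigroups. The formal generator of (\ref{sde}) is $2\cG^{(n)}_\tau$, where
\begin{align}\label{generator}
\cG^{(n)}_\tau=\sum_{i=1}^n\sigma(z_i)\partial_{z_i}^2+\theta\sum_{i=1}^n\bigg(\tau(z_i)+\sum_{j\ne i}\frac{2\sigma(z_i)}{z_i-z_j}\bigg)\partial_{z_i}.
\end{align}
Replacing $\tau$ by $\tau-\sigma'$ turns $d$ into $d-2$, and $(a,b)$ into $(a-1,b-1)$.

Write $\Delta(z)=\prod_{i<j}(z_j-z_i)$. For $x_1<\dots<x_{n+1}$, the \textit{Dixon-Anderson kernel} $\Lambda^\theta_{n,n+1}(x,dy)$ of \cite{Dixon,Anderson} has density
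\begin{align}\label{density}
\lambda^\theta_{n,n+1}(x,y)=\frac{\Gamma(\theta(n+1))}{\Gamma(\theta)^{n+1}}\,\Delta(x)^{1-2\theta}\Delta(y)\prod_{i=1}^n\prod_{j=1}^{n+1}|y_i-x_j|^{\theta-1}
\end{align}
on the set of $y$ that \textit{interlace} with $x$, meaning $x_1\le y_1\le x_2\le\dots\le y_n\le x_{n+1}$. When coordinates of $x$ coincide, the kernel is defined by weak continuity in $x$ (see Lemma \ref{roots}). The result to be proved is Theorem 1.1 of \cite{Assiotis}.

\begin{thm}[Assiotis]\label{main}
Suppose that $\beta\ge1$, $d\ge2$ and $a,b\ge1$, and let $\theta=\beta/2$. For all $n\ge1$ and $t\ge0$, as Markov kernels from $W^{n+1}(I)$ to $W^n(I)$,
\begin{align}
P^{(n+1)}_{d-2,\theta}(t)\Lambda^\theta_{n,n+1}&=\Lambda^\theta_{n,n+1}P^{(n)}_{d,\theta}(t),\label{laguerre}\\
Q^{(n+1)}_{a-1,b-1,\theta}(t)\Lambda^\theta_{n,n+1}&=\Lambda^\theta_{n,n+1}Q^{(n)}_{a,b,\theta}(t).\label{jacobi}
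\end{align}
\end{thm}

\begin{rmk}
The case $\beta=2$ is due to Assiotis, O'Connell and Warren \cite{AOW}; for Dyson Brownian motion see \cite{Warren,GS,RS}. The proof in \cite{Assiotis} imports the eigenvalues of the Jack polynomials and their values at $(1,\dots,1)$, the action on them of two lowering operators in terms of generalized binomial coefficients \cite{BF}, and the integral formula of Okounkov and Olshanski \cite{OO}. Kawamoto and Shibukawa \cite{KS} use the same tools to obtain further Laguerre intertwinings. None of these facts is needed below.
\end{rmk}

\begin{rmk}
Our argument is suggested by the matrix models. For Dyson Brownian motion with $\beta=1,2,4$, the intertwining holds because Haar distributed eigenvectors remain so \cite[Section 4]{RS}. The weights below stand in for the squared moduli of the coordinates of a fixed unit vector in the eigenbasis, and the operator $\cK$ of Step 1 is modelled on the eigenvector flow, for which see Bourgade and Yau \cite{BY}. The closest precedent we know for our main identity (\ref{key}) is in the Gaussian case: Adler, Nordenstam and van Moerbeke \cite[Corollary 2.3]{ANvM} extend the joint diffusion of the spectra of two consecutive minors to general $\beta$. Using elementary symmetric polynomials as coordinates, to obtain an affine drift and a quadratic covariance, is also a known device; see \cite{Bakry,GM,GM2}. We have not found elsewhere the identity (\ref{key}) for general $\sigma$ and $\tau$, or its proof by restriction to vertices and edges.
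\end{rmk}

The plan is as follows. We write $\Lambda^\theta_{n,n+1}(x,\cdot)$ as the law of a function $Y(x,w)$ of a Dirichlet vector $w$. We then add to the $(n+1)$-particle generator an operator in $w$, chosen so that the sum acts on functions of $Y$ as the $n$-particle generator. Averaging over $w$ removes the added operator and intertwines the generators on symmetric polynomials. This much is valid for every $\beta>0$ and all polynomials $\sigma$, $\tau$ of degrees at most two and one. The passage to semigroups is the moment method of \cite{RS,Assiotis}, which we include in full and for which we claim no novelty.

\section{Preliminaries on symmetric polynomials and Dirichlet weights}

Throughout, $\theta>0$, $\deg\sigma\le2$, $\deg\tau\le1$, and $\Lambda=\Lambda^\theta_{n,n+1}$.

Let $V^n_m$ be the finite dimensional space of symmetric polynomials in $n$ variables that have degree at most $m$ \textit{in each variable}. These are exactly the polynomials of total degree at most $m$ in the elementary symmetric polynomials $e_1,\dots,e_n$. Indeed, the usual algorithm removes a lexicographically leading monomial $z^\mu$ by subtracting a multiple of $e_1^{\mu_1-\mu_2}e_2^{\mu_2-\mu_3}\cdots e_n^{\mu_n}$, a product of $\mu_1\le m$ factors. We have
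\begin{align}\label{invariance}
\cG^{(n)}_\tau V^n_m\subset V^n_m.
\end{align}
This is clear for the non-singular terms of (\ref{generator}). The singular terms combine in pairs into multiples of $(\sigma(z_i)\partial_{z_i}f-\sigma(z_j)\partial_{z_j}f)/(z_i-z_j)$. Here the numerator vanishes on $z_i=z_j$, and has degree at most $m+1$ in $z_i$ and in $z_j$, and at most $m$ in each other variable.

Let $\Sigma=\{w\in[0,1]^{n+1}:\sum_jw_j=1\}$. We write $\E_w$ for integration against the Dirichlet probability measure on $\Sigma$,
\begin{align*}
\rho(w)\,dw_1\cdots dw_n,\qquad \rho(w)=\frac{\Gamma(\theta(n+1))}{\Gamma(\theta)^{n+1}}\prod_{j=1}^{n+1}w_j^{\theta-1}.
\end{align*}
For $x\in W^{n+1}(\mathbb{R})$ and $w\in\Sigma$, consider the monic polynomial of degree $n$
\begin{align}\label{q}
q(u)=\sum_{j=1}^{n+1}w_j\prod_{k\ne j}(u-x_k).
\end{align}
The next lemma is Anderson's change of variables \cite{Anderson}; see also \cite[Proposition 4.2.1]{Forrester}. It is taken as the definition of the kernel in \cite{KS}.

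\begin{lem}\label{roots}
The roots of $q$ are real. Their increasing arrangement $Y=Y(x,w)$ interlaces with $x$, is continuous in $(x,w)$, and satisfies $\Lambda f(x)=\E_w[f(Y(x,w))]$.
\end{lem}

\begin{proof}
Let the $x_j$ be distinct and put $p_j=\prod_{k\ne j}(x_j-x_k)$. By Lagrange interpolation, each monic $q$ of degree $n$ has the form (\ref{q}) for exactly one $w$, namely $w_j=q(x_j)/p_j$, and $\sum_jw_j=1$. The $p_j$ alternate in sign, so all $w_j$ are positive if and only if $q$ has a root $y_i$ in each interval $(x_i,x_{i+1})$.

To pass from $y$ to $(w_1,\dots,w_n)$, form the coefficients of $q$, evaluate at $x_1,\dots,x_n$, and divide by $p_1,\dots,p_n$. The Jacobian therefore has absolute value
\begin{align*}
\Delta(y)\cdot\Delta(x_1,\dots,x_n)\cdot|p_1\cdots p_n|^{-1}=\Delta(y)/\Delta(x).
\end{align*}
Since $\prod_jw_j=\Delta(x)^{-2}\prod_{i,j}|y_i-x_j|$, the density of $Y$ is (\ref{density}). The remaining $x$ and $w$ are covered by the continuity of roots as functions of coefficients.
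\end{proof}

Let $x^j$ denote $x$ with its $j$th coordinate deleted. Comparing coefficients in (\ref{q}) gives
\begin{align}\label{linear}
\varphi(Y(x,w))=\sum_{j=1}^{n+1}w_j\varphi(x^j),\qquad\varphi\in V^n_1=\operatorname{span}(1,e_1,\dots,e_n).
\end{align}
So for $f\in V^n_m$, the function $f(Y)$ is a polynomial in $(x,w)$, of total degree at most $m$ in $w$ and of degree at most $m$ in each $x_j$. It is unchanged when $x$ and $w$ are permuted together. In particular, $\Lambda V^n_m\subset V^{n+1}_m$.

Finally, for $\sigma(u)=\sigma_0+\sigma_1u+\sigma_2u^2$ let $\bar\sigma(u,v)=\sigma_0+\frac12\sigma_1(u+v)+\sigma_2uv$ be its polarization. One checks on $\sigma=1,u,u^2$ that
\begin{align}
2\sigma(u)-(u-v)\sigma'(u)&=2\bar\sigma(u,v),\label{pol1}\\
s^2\sigma(u)+2s(1-s)\bar\sigma(u,v)+(1-s)^2\sigma(v)&=\sigma(su+(1-s)v).\label{pol2}
\end{align}

\section{Proof}

Steps 1 and 2 intertwine the generators. Steps 3 and 4 transfer the result to the semigroups.

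\begin{proof}[Proof of Theorem \ref{main}]
Write $\cG=\cG^{(n)}_\tau$ and $\cG^+=\cG^{(n+1)}_{\tau-\sigma'}$, the latter acting in the variables $x$.

\paragraph{Step 1} Let $x_1<\dots<x_{n+1}$. With $D_{jk}=\partial_{w_j}-\partial_{w_k}$, define the following operator of Wright-Fisher type on $\Sigma$, whose summands are symmetric in $j$ and $k$:
\begin{align*}
\cK=\sum_{j<k}\frac{2\bar\sigma(x_j,x_k)}{(x_j-x_k)^2}\Big(w_jw_kD_{jk}^2+\theta(w_k-w_j)D_{jk}\Big).
\end{align*}
We claim that $\cH=\cG^++\cK$ satisfies, for every symmetric polynomial $f$ in $n$ variables,
\begin{align}\label{key}
\cH[f(Y)]=(\cG f)(Y).
\end{align}

A differential operator $A=\sum a_{ij}\partial_i\partial_j+\sum b_i\partial_i$ with $a_{ij}=a_{ji}$ obeys the chain rule
\begin{align*}
A[p(g_1,\dots,g_n)]=\sum_r(\partial_rp)(g)\,Ag_r+\sum_{r,s}(\partial_r\partial_sp)(g)\,\Gamma_A(g_r,g_s),
\end{align*}
where $\Gamma_A(g,h)=\sum a_{ij}\,\partial_ig\,\partial_jh$. Write $f=p(e_1,\dots,e_n)$ and apply this to both sides of (\ref{key}). Since $\Gamma_A$ is symmetric and bilinear, it is enough to prove, for $\varphi\in V^n_1$ and $\Phi=\varphi(Y)$, that
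\begin{align*}
\text{(i)}\quad\cH\Phi=(\cG\varphi)(Y),\qquad\qquad\text{(ii)}\quad\Gamma_\cH(\Phi,\Phi)=\Gamma_\cG(\varphi,\varphi)(Y).
\end{align*}
Now $\Phi$ is linear in $w$ by (\ref{linear}), $\cG\varphi\in V^n_1$ by (\ref{invariance}), and $\Gamma_\cG(\varphi,\varphi)=\sum_i\sigma(y_i)(\partial_{y_i}\varphi)^2\in V^n_2$. So both sides of (i) have degree at most one in $w$, and both sides of (ii) have degree at most two. Using $\sum_jw_j=1$, we may regard them as linear and quadratic forms, whose monomials involve one weight and at most two weights respectively. Hence \textit{it suffices to check} (i) \textit{at the vertices of $\Sigma$ and} (ii) \textit{on its edges}.

On the edge $w_j+w_k=1$ the polynomial (\ref{q}) factorizes. Its roots are the $x_i$ with $i\ne j,k$, together with
\begin{align*}
\xi=w_jx_k+w_kx_j.
\end{align*}
Thus $\Phi=\varphi(\xi,(x_i)_{i\ne j,k})$ on this edge. Writing $\psi$ for the derivative of this expression in $\xi$, we have there
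\begin{align}\label{edge}
\partial_{x_j}\Phi=w_k\psi,\qquad\partial_{x_k}\Phi=w_j\psi,\qquad D_{jk}\Phi=(x_k-x_j)\psi.
\end{align}

$\bullet$ \textit{Identity} (ii) \textit{on the edge $w_j+w_k=1$.} Only the pair $\{j,k\}$ contributes to the second order part of $\cK$, so by (\ref{edge})
\begin{align*}
\Gamma_\cH(\Phi,\Phi)=\sum_{i\ne j,k}\sigma(x_i)(\partial_{x_i}\Phi)^2+\Big(w_k^2\sigma(x_j)+2w_jw_k\bar\sigma(x_j,x_k)+w_j^2\sigma(x_k)\Big)\psi^2.
\end{align*}
By (\ref{pol2}) the last term is $\sigma(\xi)\psi^2$. The right side is therefore $\Gamma_\cG(\varphi,\varphi)(Y)$.

$\bullet$ \textit{Identity} (i) \textit{at the vertex $w_j=1$.} Here $Y=x^j$, and $\Phi=\varphi(x^j)$ does not depend on $x_j$. From (\ref{generator}),
\begin{align*}
\cG^+\Phi=(\cG\varphi)(x^j)+\theta\sum_{k\ne j}\bigg(\frac{2\sigma(x_k)}{x_k-x_j}-\sigma'(x_k)\bigg)\partial_{x_k}\Phi.
\end{align*}
Only the pairs containing $j$ contribute to $\cK$, and $D_{jk}\Phi=(x_k-x_j)\partial_{x_k}\Phi$ by (\ref{edge}). So
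\begin{align*}
\cK\Phi=-\theta\sum_{k\ne j}\frac{2\bar\sigma(x_j,x_k)}{x_k-x_j}\,\partial_{x_k}\Phi.
\end{align*}
The two sums cancel by (\ref{pol1}). This proves (i), and with it (\ref{key}).

\paragraph{Step 2} We average (\ref{key}) over $w$. For any polynomial $F$ in $w$,
\begin{align*}
\rho\,\Big(w_jw_kD_{jk}^2F+\theta(w_k-w_j)D_{jk}F\Big)=D_{jk}\big(w_jw_k\,\rho\,D_{jk}F\big).
\end{align*}
Fix the weights other than $w_j,w_k$ and integrate over the remaining segment. The result is zero, because $(w_jw_k)^\theta$ vanishes at both ends. Hence $\E_w[\cK F]=0$. As $f(Y)$ is a polynomial in $(x,w)$, derivatives in $x$ commute with $\E_w$. So (\ref{key}) and Lemma \ref{roots} give
\begin{align}\label{generators}
\cG^+\Lambda f=\Lambda\cG f,\qquad f\in V^n_m,\quad m\ge0.
\end{align}
Both sides are polynomials, so the restriction to distinct $x_j$ can be dropped.

\paragraph{Step 3} From now on the hypotheses of the theorem are in force. Let $X$ be any one of the four processes in its statement, with $N\in\{n,n+1\}$ particles, starting point $z$, semigroup $T(t)$ and formal generator $A\in\{2\cG,2\cG^+\}$. We show that
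\begin{align}\label{exponential}
T(t)f=e^{tA}f,\qquad f\in V^N_m,
\end{align}
where the right side is a matrix exponential, which makes sense by (\ref{invariance}).

Put $S=X_1+\dots+X_N$. In the Jacobi case $S\le N$. In the Laguerre case, summing (\ref{sde}) shows that $S$ has quadratic variation $4S\,dt$ and constant drift $\delta=\beta N(d'/2+N-1)\ge0$, where $d'\in\{d,d-2\}$ is the parameter of $X$. So $S$ is a squared Bessel process of dimension $\delta$, and the standard formula for its Laplace transform \cite[Chapter XI, \S1]{RY}, continued analytically, gives
\begin{align}\label{moment}
\E\big[e^{\epsilon S(t)}\big]=(1-2\epsilon t)^{-\delta/2}\exp\Big(\frac{\epsilon S(0)}{1-2\epsilon t}\Big),\qquad 2\epsilon t<1.
\end{align}
Since $0\le X_i\le S$, in both cases every moment of $X$ is bounded on bounded time intervals. The stochastic integral in It\^o's formula for $f(X)$ is therefore a martingale, and
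\begin{align*}
T(t)f(z)=f(z)+\int_0^tT(s)Af(z)\,ds,\qquad f\in V^N_m.
\end{align*}
(If coordinates of $z$ coincide, apply It\^o's formula from a time $t_0>0$ and let $t_0\downarrow0$, using that $Af$ is a polynomial.) This is a linear differential equation for the functional $f\mapsto T(t)f(z)$ on the finite dimensional space $V^N_m$, and its unique solution is (\ref{exponential}).

By (\ref{generators}), $e^{2t\cG^+}\Lambda=\Lambda e^{2t\cG}$ as maps from $V^n_m$ to $V^{n+1}_m$. Together with (\ref{exponential}), this shows that (\ref{laguerre}) and (\ref{jacobi}) hold when applied to symmetric polynomials.

\paragraph{Step 4} Fix $t\ge0$ and $x\in W^{n+1}(I)$. Let $\mu$ and $\nu$ be the probability measures on $W^n(I)$ given at $x$ by the left and right sides of (\ref{laguerre}), or of (\ref{jacobi}). By Step 3 and Tonelli's theorem, they give the same finite integral to each power of $e_1(y)=\|y\|_1$. All symmetric polynomials are thus integrable, and have equal integrals by Step 3.

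If $y$ interlaces with a point $x'$ with non-negative coordinates, then $e_1(y)\le e_1(x')$. So $\int e^{\epsilon\|y\|_1}d\mu<\infty$ for some $\epsilon>0$, by (\ref{moment}) or by boundedness. Expanding the exponential, the same holds for $\nu$.

Now permute the coordinates uniformly at random. This turns $\mu$ and $\nu$ into two measures on $\mathbb{R}^n$ with the same moments and with a finite exponential moment. Their characteristic functions are analytic near $\mathbb{R}^n$ and have the same Taylor series at the origin, so the two measures are equal. Sorting the coordinates again gives $\mu=\nu$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ANvM}
{\sc M. Adler, E. Nordenstam, P. van Moerbeke,}
\textit{Consecutive minors for Dyson's Brownian motions}, Stochastic Processes and their Applications, Vol. 124, 2023-2051, (2014). Numbering as in arXiv:1007.0220.

\bibitem{Anderson}
{\sc G. W. Anderson,}
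\textit{A short proof of Selberg's generalized beta formula}, Forum Mathematicum, Vol. 3, 415-417, (1991).

\bibitem{Assiotis}
{\sc T. Assiotis,}
\textit{Intertwinings for general $\beta$-Laguerre and $\beta$-Jacobi processes}, arXiv:1609.03764, (2016).

\bibitem{AOW}
{\sc T. Assiotis, N. O'Connell, J. Warren,}
\textit{Interlacing diffusions}, arXiv:1607.07182, (2016).

\bibitem{BF}
{\sc T. H. Baker, P. J. Forrester,}
\textit{The Calogero-Sutherland model and generalized classical polynomials}, Communications in Mathematical Physics, Vol. 188, 175-216, (1997).

\bibitem{Bakry}
{\sc D. Bakry,}
\textit{Symmetric diffusions with polynomial eigenvectors}, arXiv:1403.7468, (2014).

\bibitem{BY}
{\sc P. Bourgade, H.-T. Yau,}
\textit{The eigenvector moment flow and local quantum unique ergodicity}, arXiv:1312.1301, (2013).

\bibitem{DemniL}
{\sc N. Demni,}
\textit{Radial Dunkl processes: existence and uniqueness, hitting time, beta processes and random matrices}, arXiv:0707.0367, (2007).

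\bibitem{DemniJ}
{\sc N. Demni,}
\textit{$\beta$-Jacobi processes}, Advances in Pure and Applied Mathematics, Vol. 1, 325-344, (2010).

\bibitem{Dixon}
{\sc A. L. Dixon,}
\textit{Generalizations of Legendre's formula $KE'-(K-E)K'=\frac12\pi$}, Proceedings of the London Mathematical Society, Vol. 3, 206-224, (1905).

\bibitem{Forrester}
{\sc P. J. Forrester,}
\textit{Log-gases and random matrices}, Princeton University Press, (2010).

\bibitem{GS}
{\sc V. Gorin, M. Shkolnikov,}
\textit{Multilevel Dyson Brownian motions via Jack polynomials}, Probability Theory and Related Fields, Vol. 163, 413-463, (2015).

\bibitem{GM}
{\sc P. Graczyk, J. Ma{\l}ecki,}
\textit{Strong solutions of non-colliding particle systems}, Electronic Journal of Probability, Vol. 19, 1-21, (2014).

\bibitem{GM2}
{\sc P. Graczyk, J. Ma{\l}ecki,}
\textit{On squared Bessel particle systems}, arXiv:1707.06295, (2017).

\bibitem{KS}
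{\sc Y. Kawamoto, G. Shibukawa,}
\textit{The intertwining property for $\beta$-Laguerre processes and integral operators for Jack polynomials}, arXiv:2505.23139, (2025).

\bibitem{OO}
{\sc A. Okounkov, G. Olshanski,}
\textit{Shifted Jack polynomials, binomial formula, and applications}, Mathematical Research Letters, Vol. 4, 69-78, (1997).

\bibitem{RS}
{\sc K. Ramanan, M. Shkolnikov,}
\textit{Intertwinings of $\beta$-Dyson Brownian motions of different dimensions}, arXiv:1608.01597, (2016).

\bibitem{RY}
{\sc D. Revuz, M. Yor,}
\textit{Continuous martingales and Brownian motion}, Third Edition, Springer-Verlag, (1999).

\bibitem{Warren}
{\sc J. Warren,}
\textit{Dyson's Brownian motions, intertwining and interlacing}, Electronic Journal of Probability, Vol. 12, 573-590, (2007).

\end{thebibliography}

\end{document}
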